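# Every Tractable Binary CSP Tolerates Locally Sparse Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a finite binary constraint language on the tractable side of the Bulatov–Zhuk dichotomy. Suppose that we are given an instance on $n$ variables and budgets $b_v$, and that some assignment violates at most $b_v$ constraints at each variable $v$. We show how to find, in polynomial time, an assignment that violates $O(\log n\log\log n)\cdot\sum_v b_v$ constraints. The language need not have bounded width or any useful worst-case approximation algorithm. For one tractable language, the factor cannot be lowered to $(\log n)^{1-\gamma}$ for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

We apply the method to analogues of the two semi-random models that Makarychev, Makarychev and Vijayaraghavan introduced for Minimum Feedback Arc Set. For every tractable binary language, we come within a factor $O(\log n\log\log n)$ of the planted cost, plus $n\operatorname{polylog}n$, against an adaptive adversary. In the second model the factor is constant once the noise has average degree $n^{\Omega(1)}$.

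**Keywords:** constraint satisfaction, semi-random model, robust algorithm, loop lemma

## 1. INTRODUCTION

Many inference problems ask for hidden values that explain a list of pairwise observations. When the values come from a finite set, these are binary constraint satisfaction problems (CSPs).

**Definition 1.1** *A binary language $\Gamma$ is a set of relations $R\subseteq D^2$ on a finite set $D$. An instance consists of a set $V$ of $n$ variables and a multiset $E$ of $m$ constraints $e=(u,v,R)$. An assignment $x\in D^V$ violates $e$ if $(x_u,x_v)\notin R$. Its cost is the number of constraints it violates. We write $E_v$ for the constraints that involve $v$.*

**Definition 1.2** *An operation $f:D^r\to D$, $r\ge2$, is a weak near-unanimity operation (WNU) if $f(b,a,\dots,a)=f(a,b,a,\dots,a)=\dots=f(a,\dots,a,b)$ for all $a,b$. A language is tractable if its relations are closed under a common WNU, applied coordinatewise.*

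Bulatov [Bul17] and Zhuk [Zhu20] proved that satisfiability is in P for tractable languages and NP-complete for all others. Tractability is fragile, however. Let $\Gamma_{\rm lin}$ consist of the relations $\{(a,b):\langle\alpha,a\rangle+\langle\beta,b\rangle=c\}$ on $D=\mathbb F_2^2$. This language is tractable and encodes systems of linear equations. Its minimum cost therefore has no polylogarithmic approximation unless NP has quasi-polynomial algorithms [ABSS97]. More generally, if $\mathrm P\ne\mathrm{NP}$, only languages of *bounded width* (those solvable by local propagation) tolerate a small constant fraction of arbitrary errors [BK16].

For ordering problems, Makarychev, Makarychev and Vijayaraghavan [MMV13] showed that semi-random errors are much easier than arbitrary ones. Up to an additive $n\operatorname{polylog}n$, they obtained a $(1+\delta)$-approximation for Minimum Feedback Arc Set under random edge flips. With the same additive term, they came within a constant factor of the planted cost under random backward edges. Both of their algorithms finish by calling a worst-case polylogarithmic approximation, so the method cannot reach languages such as $\Gamma_{\rm lin}$.

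**Question 1** *Which pairwise constraint problems can be solved under semi-random noise? Is it enough that the noiseless problem is tractable?*

We show that for finite domains it is enough, up to a nearly logarithmic factor and a nearly linear additive term.

### 1.1 Noise Models

Our basic model involves no randomness.

**Definition 1.3 (Locally Sparse Noise)** *The input is an instance together with budgets $b_v\ge0$. It is promised that some assignment $x^*$ violates at most $b_v$ constraints of $E_v$, for every $v$. We write $b(V)=\sum_vb_v$.*

The next two models adapt the Random Edge Flipping and Random Backward Edge models of [MMV13].

**Definition 1.4 (Random Corruption Model)** *The adversary chooses a satisfiable instance. Nature marks each constraint independently with probability $\varepsilon$. The adversary sees the marks and may replace the relation of any marked constraint by another relation of $\Gamma$. The planted cost is $\varepsilon m$.*

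**Definition 1.5 (Random Extra Constraint Model)** *Nature samples a graph $G\sim G(n,p)$ on $V$. The adversary sees $G$ and chooses an assignment $x^*$. She places at most one arbitrary constraint on each edge of $G$, and adds any constraints that $x^*$ satisfies. The planted cost is $p\binom n2$.*

The algorithm is told $\varepsilon$ or $p$.

### 1.2 Our Results

Throughout, $\Gamma$ is fixed, and hidden constants depend on it.

**Informal Theorem 1** *For every tractable binary language, a polynomial-time algorithm finds an assignment of cost $O(b(V)\log n\log\log n)$ under locally sparse noise.*

See Theorem 2.1. In particular, if some assignment violates at most an $\varepsilon$ fraction of the constraints at every variable, we violate an $O(\varepsilon\log n\log\log n)$ fraction overall. Corollary 2.7 gives a version for higher arities.

**Informal Theorem 2** *For every tractable binary language and both semi-random models, a polynomial-time algorithm finds w.h.p. an assignment of cost $O(\log n\log\log n)\cdot\text{planted-cost}+n\operatorname{polylog}n$. In the Random Extra Constraint model with $pn\ge n^c$ for a constant $c>0$, the cost is $O(c^{-2})\cdot\text{planted-cost}$.*

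See Corollary 2.6 and Theorem 3.1. Unless $\mathrm P=\mathrm{NP}$, both informal theorems fail for every language that is not tractable, since the models include noiseless instances whose constraints are repeated many times. Thus the boundary is exactly that of Bulatov and Zhuk.

**Informal Theorem 3** *For $\Gamma_{\rm lin}$, the factor in Informal Theorem 1 cannot be replaced by $(\log n)^{1-\gamma}$ for any $\gamma>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.*

See Theorem 5.1.

Our semi-random bounds refer to the planted cost, as in the second theorem of [MMV13], and not to the optimum. We do not obtain a constant factor when the noise has polylogarithmic degree. Feedback Arc Set has an unbounded domain and is not itself a special case.

### 1.3 Related Work

Semi-random algorithms are known for Unique Games [KMM11], graph partitioning [MMV12] and Correlation Clustering [MMV15]. Guruswami, Hsieh, Kothari and Manohar [GHKM23] treat planted Boolean CSPs on arbitrary hypergraphs with random literal patterns. They handle noisy linear equations by discarding a few of them and identifying the corrupted ones among the rest.

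In the worst case, Barto and Kozik [BK16] gave robust algorithms for all languages of bounded width. Better losses are known under near-unanimity or majority operations [DKK+19, BCG+26]. These results need only a bound on the total number of errors. We assume a bound at each variable, and in return cover every tractable binary language.

### 1.4 Techniques

We do not try to identify the wrong constraints. We delete a few constraints so that the rest become satisfiable, possibly by an assignment far from $x^*$.

First, we compute hard constraints that $x^*$ certainly satisfies. We test pairs of values with a linear program, in the spirit of singleton relaxations [CZ23], and close the surviving pairs under the WNU. The closure keeps the hard constraints tractable, and it costs only a constant factor in the budgets.

Second, we remove a feedback arc set from a graph of implications, as is done for 2CNF deletion [KPRT97]. We use Seymour's region growing [Sey95]. Each cut comes from a different LP solution, but all these solutions obey the same local budgets, so the cuts can be charged together.

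Third, we prove that breaking these cycles suffices for satisfiability. This is a loop lemma for many relations at once; the classical one [BKN09] concerns a single relation. Our hypothesis is condition (P3) of [BK16]. For bounded width, consistency theorems of this kind appear in [BK16, Koz16, Bra22]. We follow their scheme of shrinking the domain, and use Zhuk's theory of strong subuniverses [Zhu24] to handle every finite algebra with an idempotent WNU.

## 2. LOCALLY SPARSE NOISE

**Theorem 2.1** *For every tractable binary language $\Gamma$, there is a deterministic polynomial-time algorithm that, given an instance and budgets as in Definition 1.3, returns an assignment of cost $O(b(V)\log n\log\log n)$.*

We may assume that $b(V)>0$ and that $n$ is large. We may also assume that the WNU $f$ is idempotent, that is, $f(a,\dots,a)=a$. This is the standard passage to the core of $\Gamma$: applying a retraction to $x^*$ creates no new violations.

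Call a set or relation *invariant* if it is closed under $f$. Singletons are invariant. By [Bul17, Zhu20], we can therefore solve systems of invariant binary constraints in polynomial time, even with some values prescribed. A relation is *subdirect* if it projects onto each of its factors. For a binary relation $R$, put
$$X+R=\{b:(a,b)\in R\text{ for some }a\in X\}.$$

**LP Relaxation.** The algorithm maintains an invariant relation $H_{uv}\subseteq D^2$ for each $(u,v)\in V^2$. Let
$$A=\{s\in D^V:(s_u,s_v)\in H_{uv}\text{ for all }u,v\}.$$
A *fractional assignment* consists of:

- a distribution $\mu_v$ on $D$ for each variable $v$;
- a coupling $\mu_{uv}$ of $\mu_u$ and $\mu_v$, supported on $H_{uv}$, for each pair $(u,v)$;
- a coupling $\mu_e$ of $\mu_u$ and $\mu_v$ for each constraint $e=(u,v,R)$.

It *realizes* $(a,b)$ at $(u,v)$ if $\mu_{uv}(a,b)=1$. Its violation vector $\ell$ is given by $\ell_e=\mu_e(D^2\setminus R)$. Its *load* is
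$$\nu(\ell)=\max_v\frac1{w_v}\sum_{e\in E_v}\ell_e,\qquad\text{where } w_v=b_v+\frac{b(V)}n. \tag{1}$$
The function $\nu$ is monotone and subadditive, and the violation vector of $x^*$ has load at most 1.

**Algorithm.**

1. Start with $H_{uv}=D^2$. Repeat the following until nothing changes.
   - (a) Replace each $H_{uv}$ by the projection of $A$ to $(u,v)$.
   - (b) For each $(a,b)\in H_{uv}$, estimate within $1/2$ the least load of a fractional assignment realizing it. The pair *passes* if such an assignment exists and the estimate is at most $3/2$. Replace $H_{uv}$ by the closure under $f$ of its passing pairs.
2. Let $D_v$ be the projection of $A$ to $v$. In each constraint $(u,v,R)$, replace $R$ by $R\cap(D_u\times D_v)$. Delete the constraint if this relation is not subdirect in $D_u\times D_v$.
3. Build the implication graph and run *Split* on its node set, both as defined below. Delete every constraint that owns a removed arc.
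4. Return a solution of the remaining constraints.

The *implication graph* has a node $(v,X)$ for each variable $v$ and each $X\subseteq D_v$. This node represents the set $[v,X]=\{s\in A:s_v\in X\}$. There is a *hard arc* from $\alpha$ to $\beta$ whenever $[\alpha]\subseteq[\beta]$, which can be read off $H$. Each remaining constraint $(u,v,R)$ owns the *soft arcs*
$$(u,X)\to(v,X+R)\quad\text{and}\quad(v,Y)\to(u,Y+R^{-1})$$
for all $X\subseteq D_u$ and $Y\subseteq D_v$.

*Split*$(U)$ stops if all nodes of $U$ represent the same set. Otherwise it takes nodes $(u,X),(v,Y)\in U$ with $[u,X]\not\subseteq[v,Y]$. Some $(a,b)\in H_{uv}$ then has $a\in X$ and $b\notin Y$. It takes the fractional assignment realizing this pair given by Lemma 2.2 below, and sets
$$\varphi(z,Z)=\mu_z(Z).$$
Thus $\varphi$ attains both 0 and 1 on $U$.

A *threshold cut* partitions $U$ into $\{\varphi>\theta\}$ and $\{\varphi\le\theta\}$, for some $\theta\in[0,1)$. Its cost is the number of arcs from the first part to the second. *Split* removes these arcs for the cut given by Lemma 2.3, and recurses on both parts.

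**Analysis.** Step 1 has $O(n^2)$ rounds, since the relations only shrink. It keeps $x^*\in A$, because $x^*$ itself is a fractional assignment of load at most 1. We use the following three statements.

**Lemma 2.2** *After Step 1, every pair in every $H_{uv}$ is realized by an efficiently computable fractional assignment of load at most a constant $C_0$.*

Give the node $(v,X)$ weight $w_v$, and write $w(P)$ for the weight of a node set $P$.

**Lemma 2.3** *In a call of Split that does not stop, threshold cuts contain only soft arcs. Some threshold cut has a side $P$ with $w(P)\le w(U)/2$ and cost*
$$O(\log\log n)\cdot w(P)\log_2\frac{w(U)}{w(P)}.$$

For a word $\pi=\rho_1\cdots\rho_k$ of binary relations, write $X+\pi=X+\rho_1+\dots+\rho_k$.

**Theorem 2.4 (Simultaneous Loop Lemma)** *Let $A$ be a nonempty finite set with an idempotent WNU. Let $\mathcal R$ be a family of invariant subdirect relations in $A^2$, closed under inverses. Suppose that, for all $X\subseteq A$ and all words $\pi,\tau$ over $\mathcal R$,*
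$$X+\pi\tau=X\quad\Longrightarrow\quad X+\pi=X. \tag{2}$$
*Then some $s\in A$ has $(s,s)\in\rho$ for all $\rho\in\mathcal R$.*

We prove the lemmas in Section 2.1 and the theorem in Section 4. We first check that Step 4 can be carried out.

**Lemma 2.5** *The constraints remaining after Step 3 are satisfiable.*

PROOF. The set $A$ is nonempty and invariant. For each remaining constraint $e=(u,v,R)$, let
$$\rho_e=\{(s,s')\in A^2:(s_u,s'_v)\in R\}.$$
This relation is invariant, and it is subdirect by Step 2. Let $\mathcal R$ consist of the relations $\rho_e$ and their inverses. For $Z\subseteq A$ we have
$$Z\subseteq[u,\operatorname{pr}_uZ],\qquad Z+\rho_e=[v,\operatorname{pr}_uZ+R],$$
and likewise for $\rho_e^{-1}$.

Consider sets $Z_0,Z_1,\dots,Z_k=Z_0$, each the image of the previous one under a member of $\mathcal R$. The $i$-th step gives a soft arc $\alpha_i\to\beta_i$ with $Z_i\subseteq[\alpha_i]$ and $[\beta_i]=Z_{i+1}$. Hence $\beta_i\to\alpha_{i+1}$ is a hard arc, and we obtain a closed walk none of whose arcs was removed.

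Such a walk cannot meet both sides of a cut made by *Split*. It therefore lies in a set on which *Split* stopped, so all the $Z_i$ are equal. This proves (2). The element $s$ given by Theorem 2.4 satisfies every remaining constraint. □

It remains to count the deletions. Fix $v$ and $a\in D_v$, and take the fractional assignment of Lemma 2.2 realizing $(a,a)$ at $(v,v)$. Each $\mu_u$ is supported on $D_u$. So $\ell_e=1$ for every constraint $e\in E_v$ in which the value $a$ of $v$ has no partner. There are at most $C_0w_v$ such constraints. Thus Step 2 deletes at most $C_0|D|\sum_vw_v=O(b(V))$ constraints.

In Step 3, charge each cut to its side $P$, in proportion to weight. The terms $\log_2(w(U)/w(P))$ charged to one node telescope. Their sum is $O(\log n)$, because the total weight is $O(b(V))$ and each node has weight at least $b(V)/n$. Step 3 therefore deletes $O(b(V)\log n\log\log n)$ constraints. This proves Theorem 2.1. □

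### 2.1 Proofs

PROOF OF LEMMA 2.2. Let $r$ be the arity of $f$. Take $r$ fractional assignments with violation vectors $\ell^1,\dots,\ell^r$. For each variable, pair and constraint, sample independently from the $r$ corresponding distributions and apply $f$.

The resulting marginals are consistent, and the supports stay inside the invariant relations $H_{uv}$. Since the constraint relations are invariant, a constraint is violated only if one of the $r$ samples violates it. So the new violation vector is at most $\sum_i\ell^i$, and its load is at most $\sum_i\nu(\ell^i)$. If the given assignments realize $r$ pairs at $(u,v)$, the new one realizes their image under $f$.

Passing pairs are realized with load at most 2. At the end of Step 1 they generate $H_{uv}$, in at most $|D|^2$ rounds of applying $f$. Thus $C_0=2r^{|D|^2}$ works. □

PROOF OF LEMMA 2.3. The *drop* of an arc $\alpha\to\beta$ is $\max(0,\varphi(\alpha)-\varphi(\beta))$. A hard arc has drop 0, by the coupling $\mu_{uv}$, so it lies in no threshold cut. A soft arc owned by $e$ has drop at most $\ell_e$, by the coupling $\mu_e$.

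For $P,Q\subseteq U$, let $F(P,Q)$ be the total drop of the arcs from $P$ to $Q$. A constraint owns at most $2^{|D|+1}$ arcs, so
$$F(P,Q)\le2^{|D|+1}\sum\{\ell_e: e\text{ joins a variable of }P\text{ to a variable of }Q\}. \tag{3}$$
In particular, $F(P,U)$ and $F(U,P)$ are $O(w(P))$.

Let $P_t=\{\alpha\in U:\varphi(\alpha)>t\}$. We may assume that $w(P_{1/2})\le w(U)/2$; otherwise reverse all arcs and replace $\varphi$ by $1-\varphi$. On $[1/2,3/4]$, the function
$$h(t)=\log_2\big(w(U)/w(P_t)\big)$$
is nondecreasing, with values between 1 and $\Lambda=O(\log n)$.

Divide $[1/2,3/4]$ into $q=\lceil\log_2\Lambda\rceil+1$ equal intervals. One of them, $[a,b]$, has $h(b)\le2h(a)$. Divide it into $\lceil h(a)\rceil$ equal pieces. On one piece $[a',b']$, the function $h$ grows by at most 1, so $w(P_{a'})\le2w(P_{b'})$.

An arc is cut by a set of thresholds whose measure equals its drop. Hence some $t\in[a',b']$ gives a cut of cost at most
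$$\frac{F(P_{a'},U)}{b'-a'}=O\big(q\,h(a)\,w(P_{a'})\big)=O\big(q\,h(t)\,w(P_t)\big).\qquad\square$$

### 2.2 Consequences

**Corollary 2.6** *Let $\Gamma$ be a tractable binary language. In each of the models of Definitions 1.4 and 1.5, with probability $1-1/n$, we can find in polynomial time an assignment of cost*
$$O\big((\text{planted-cost}+n\log n)\log n\log\log n\big).$$

PROOF. Take $b_v=2\varepsilon|E_v|+6\ln n$ in the first model and $b_v=2pn+6\ln n$ in the second. By the Chernoff and union bounds, with probability $1-1/n$ no variable $v$ meets more than $b_v$ marked constraints or edges of $G$. Apply Theorem 2.1. □

**Corollary 2.7** *Fix a finite language of arity $2h$ that is closed under a WNU. Suppose that, for some assignment, each $h$-tuple of variables is the first or second half of the scope of at most $K$ violated constraints. Given $K$, we can find in polynomial time an assignment of cost $O(Kn^h\log n\log\log n)$.*

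PROOF. Use the variable set $V^h$ and the domain $D^h$, so that each constraint becomes binary. For each tuple $y$ and index $i$, require coordinate $i$ of the value of $y$ to equal coordinate 1 of the value of $(y_i,\dots,y_i)$. All these relations are closed under the coordinatewise WNU. Repeat each new constraint more times than the claimed cost, and apply Theorem 2.1 with all budgets equal to $K$. No new constraint is violated, so the output comes from an assignment to $V$. □

## 3. RANDOM EXTRA CONSTRAINT MODEL

As in the second algorithm of [MMV13], the random edges thin out when the recursion passes to smaller sets. We build this fact into the load.

**Theorem 3.1** *Let $\Gamma$ be a tractable binary language and let $d=pn\ge\log^6n$. There is a polynomial-time algorithm that, with probability $1-o(1)$ over $G$ and for all choices of the adversary in Definition 1.5, finds an assignment of cost*
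$$O\Big(\Big(\frac{\log n}{\log d}\Big)^2pn^2\Big).$$

**SDP Relaxation.** Let $J$ be the all-ones matrix, and let $\sigma$ be a large constant times $\sqrt{d\log n}$. W.h.p. the degrees of $G$ are at most $2d$. By the matrix Bernstein inequality [Tro12], w.h.p. its adjacency matrix is also within $\sigma$ of $pJ$ in spectral norm.

Let $L(\ell)$ be the symmetric matrix whose $(u,v)$ entry is the sum of $\ell_e$ over the constraints on $\{u,v\}$. Replace (1) by
$$\nu(\ell)=\min_{t,N}\ \max\Big\{t,\ \frac{\|N\|}\sigma,\ \max_v\frac1{2d}\sum_{e\in E_v}\ell_e\Big\}.$$
The minimum is over $t\ge0$ and symmetric $N$ with $L(\ell)\le tpJ+N$ entrywise.

This load is monotone and subadditive, and $x^*$ has load at most 1. The ellipsoid method gives the estimates needed in Step 1. So Lemmas 2.2 and 2.5 still hold, and Step 2 deletes $O(dn)$ constraints. Inequality (3) now gives
$$F(P,U),\,F(U,P)=O(d|P|),\qquad F(P,Q)=O\big(p|P||Q|+\sigma\sqrt{|P||Q|}\big). \tag{4}$$

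Put $g=d^{1/6}$ and $\kappa=\lceil\log_g(2^{|D|}n)\rceil=O(\log n/\log d)$. *Split* now uses the following cut.

**Lemma 3.2** *Some threshold cut has a side $P$ with $|P|\le|U|/2$ for which either*

1. *the cost is $O(p|U|+\sigma g^{3/2})\cdot|P|$, or*
2. *$|P|\le|U|/g$ and the cost is $O(\kappa d)\cdot|P|$.*

PROOF. As before, assume that $|P_{1/2}|\le|U|/2$.

*Case 1: $|P_{3/4}|\ge|U|/g$.* For $i\ge0$, let $t_i=3/4-2^{-i-2}$ and $Q_i=P_{t_i}$. Let $Q_{-1}=U$. Take the least $j\ge0$ with $|Q_{j+1}|\ge|Q_j|/4$. Then $|Q_i|\le4^{-i}|U|$ for all $i\le j$, and so $2^j\le\sqrt g$.

Choose $t$ uniformly in $[t_j,t_{j+1}]$. In expectation, at most $2^{j+3}F(Q_j,Q_{j-1})$ cut arcs end in $Q_{j-1}$. For $0\le i<j$, a cut arc ending in $Q_{i-1}\setminus Q_i$ has drop at least $2^{-i-3}$. Hence some $t$ has cost at most
$$\sum_{i=0}^j2^{i+3}F(Q_j,Q_{i-1})=O\big(p|U||Q_j|+\sigma\sqrt g\,|U|\big),$$
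by (4). Since $|Q_j|\le4|P_t|$ and $|U|\le g|P_t|$, the first alternative holds.

*Case 2: $|P_{3/4}|<|U|/g$.* Let $\eta=1/(16\kappa)$. Divide $[3/4,7/8]$ into $\kappa$ intervals of length $2\eta$. Since $1\le|P_t|\le g^\kappa$, one of them, $[a,a+2\eta]$, has $|P_a|\le g|P_{a+2\eta}|$.

Choose $t$ uniformly in $[a+\eta,a+2\eta]$. A cut arc ending outside $P_a$ has drop at least $\eta$, so there are $O(\kappa d|P_t|)$ such arcs. The expected number of cut arcs ending in $P_a$ is at most
$$F(P_a,P_a)/\eta=O\big(\kappa(p|P_a|+\sigma)|P_a|\big)=O\big(\kappa(p|U|+\sigma g)\big)\cdot|P_{a+2\eta}|.$$
Both $p|U|$ and $\sigma g$ are $O(d)$, so the second alternative holds for some $t$. □

PROOF OF THEOREM 3.1. Charge each cut equally to the nodes of its side $P$, and fix a node. The sets $U$ in which it is charged at least halve each time. Cuts of the first kind therefore charge it $O(pn+\sigma g^{3/2}\log n)$ in total. This is $O(d)$, because $d\ge\log^6n$. At most $\kappa$ cuts of the second kind charge it, each by $O(\kappa d)$. Summing over the $O(n)$ nodes gives $O(\kappa^2dn)$. □

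## 4. PROOF OF THEOREM 2.4

### 4.1 Strong Subuniverses

Let $A$ be a finite set with an idempotent WNU. Zhuk [Zhu24, Section 2.2] defines relations $C<_TB$ between invariant sets $\varnothing\ne C\subsetneq B\subseteq A$, for five types $T\in\{\mathcal{BA},\mathcal C,\mathcal S,\mathcal L,\mathcal{PC}\}$.

Type $\mathcal{BA}$ (binary absorbing) means that $t(C,B)\cup t(B,C)\subseteq C$ for some binary operation $t$ composed from the WNU. Type $\mathcal C$ is called central. These two types depend only on $B$ and $C$, not on $A$.

We use the following notation.

- $C\le_TB$ means $C<_TB$ or $C=B$.
- $B\lll A$ means that a chain of zero or more steps, of any types, leads from $A$ down to $B$.
- $C\le_{\mathcal{MD}}B$ means that $C=B$ or that $C$ is a nonempty intersection of sets of type $\mathcal L$ or $\mathcal{PC}$ in $B$.

We need only the following facts from [Zhu24, Section 2.3], which hold for every such $A$.

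**(Z1)** If $B\lll A$ and $|B|>1$, then $C<_TB$ for some $C$ and some $T\in\{\mathcal{BA},\mathcal C,\mathcal L,\mathcal{PC}\}$.

**(Z2)** Let $T\in\{\mathcal{BA},\mathcal C\}$, let $W\subseteq B^k$ be invariant and subdirect, and let $C_i\le_TB$ for all $i$. Then $\operatorname{pr}_1(W\cap\prod_iC_i)$ is empty or $\le_TB$.

**(Z3)** Let $W\subseteq A^k$ be invariant and subdirect, with $k\ge2$, and let $C_i<_{T_i}B_i\lll A$ for all $i$. Suppose that $W$ misses $\prod_iC_i$, but meets the product whenever a single $C_j$ is replaced by $B_j$. If some $T_i=\mathcal C$, then $k=2$.

For the last two facts, let $C\le_{\mathcal{MD}}B\lll A$, and let $\rho\subseteq A^2$ be invariant and subdirect.

**(Z4)** We have $C\lll A$. If $\operatorname{pr}_1(\rho\cap B^2)=B$ and no set has type $\mathcal{BA}$ in $B$, then $\operatorname{pr}_1(\rho\cap C^2)$ is empty or $\le_{\mathcal{MD}}B$.

**(Z5)** Let $\bar\rho$ be the rectangular closure of $\rho$: the set of left–right pairs that are connected in the bipartite graph of $\rho$. If $\rho$ meets $B^2$ and $\bar\rho$ meets $C^2$, then $\rho$ meets $C^2$.

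### 4.2 Finding a Common Loop

Call a nonempty set $B$ *supported* if $\rho\cap B^2$ is subdirect in $B^2$ for every $\rho\in\mathcal R$. The set $A$ is supported. Choose an inclusion-minimal supported $B\lll A$. If $|B|=1$, we are done. Otherwise we find a smaller such set, which is a contradiction.

Write $X+_B\pi$ for the image of $X$ along $\pi$ when every relation is restricted to $B$.

**Trees.** Let $\mathsf T_k$ be the rooted tree of depth $k$ in which each inner node has one child for each $\rho\in\mathcal R$. Let $W_k$ be the set of labelings of $\mathsf T_k$ by elements of $B$ in which each parent–child pair lies in its relation. Since $B$ is supported, every valid labeling of a connected part of the tree extends to the whole tree. In particular, $W_k$ is subdirect. It is also invariant.

Suppose that $C<_TB$ with $T\in\{\mathcal{BA},\mathcal C\}$, and that every $W_k$ contains a labeling by elements of $C$. Let $C_k$ be the set of root labels of these labelings. The sets $C_k$ are nonempty and decreasing, and
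$$C_{k+1}=\{a\in C:\text{ for every }\rho\in\mathcal R\text{ some }a'\in C_k\text{ has }(a,a')\in\rho\}.$$
They stabilize at a supported set. By (Z2) this set has type $T$ in $B$, which contradicts the minimality of $B$.

Hence, for every $C$ of type $\mathcal{BA}$ or $\mathcal C$ in $B$, some tree has an *obstruction*. By this we mean an inclusion-minimal set $I$ of nodes that cannot all be labeled in $C$. By subdirectness, $|I|\ge2$.

**Case 1: some $C<_{\mathcal{BA}}B$.** Take distinct nodes $i,j$ of an obstruction $I$. There are labelings $y$ and $y'$ that lie in $C$ on $I\setminus\{i\}$ and on $I\setminus\{j\}$, respectively. If $t$ is the absorbing operation, then $t(y,y')$ lies in $C$ on all of $I$. This is a contradiction.

**Case 2: some $C<_{\mathcal C}B$.** By (Z2), every set $C+_B\pi$ is central in $B$ or equal to $B$. Choose $C$ so that the family of sets $C+_B\pi$ other than $B$ is as small as possible. Then, for every word $\pi$,
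$$C+_B\pi=B\quad\text{or}\quad C+_B\pi\tau=C\text{ for some word }\tau. \tag{5}$$

*Claim. For a nonempty word $\omega$, if $C+\omega$ meets $C$, then $C+_B\omega$ meets $C$.*

Suppose that $C+_B\omega$ misses $C$. Let $W$ be the set of walks in $A$ along $\omega$, which is invariant and subdirect. No walk has both ends in $C$ and all inner positions in $B$.

Fix a chain witnessing $B\lll A$. Relax the restrictions on the inner positions, moving them up this chain one step at a time, for as long as no walk satisfies them. Then project away the positions whose restriction has reached $A$.

Relaxing any remaining inner position by one more step admits a walk, by construction. Relaxing either end from $C$ to $B$ also admits a walk, because $B$ is supported. By (Z3), only the two ends remain. Thus $C+\omega$ misses $C$, which proves the claim.

We next show that $C+_B\pi$ meets $C$ for every nonempty word $\pi$. By (5), we may assume that $C+_B\pi\tau=C$. Then $C\subseteq C+\pi\tau$, so the sets $C+(\pi\tau)^j$ increase with $j$. For large $j$ they equal a set $Z\supseteq C$ with $Z+\pi\tau=Z$. By (2), $Z+\pi=Z$. Hence $C+(\pi\tau)^j\pi$ meets $C$. By the claim, so does
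$$C+_B(\pi\tau)^j\pi=C+_B\pi.$$

Now let $I$ be an obstruction for $C$. Apply (Z3), with $B$ as the ambient set, to the projection of $W_k$ to $I$. It gives $|I|=2$. Let $\pi$ be the word on the tree path between the two nodes of $I$. Some walk in $B$ along $\pi$ has both ends in $C$, and it extends to the whole tree. This is a contradiction.

**Case 3: no set has type $\mathcal{BA}$ or $\mathcal C$ in $B$.** Choose an inclusion-minimal $C\le_{\mathcal{MD}}B$. By (Z1), $C\ne B$.

Fix $\rho\in\mathcal R$, and let $X$ be the left side of a connected component of its bipartite graph. Then $X+\rho\rho^{-1}=X$. By (2), the right side $X+\rho$ also equals $X$. So $\bar\rho$ contains the diagonal of $A$, and in particular meets $C^2$.

By (Z5), $\rho$ meets $C^2$. By (Z4) and the minimality of $C$, we get $\operatorname{pr}_1(\rho\cap C^2)=C$. The same holds for $\rho^{-1}$. Thus $C$ is supported, and $C\lll A$ by (Z4). This contradicts the minimality of $B$. □

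## 5. LOWER BOUND

**Theorem 5.1** *Let $\gamma>0$. Consider instances of $\Gamma_{\rm lin}$ in which some assignment violates at most one constraint at each variable. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$, no deterministic polynomial-time algorithm always finds an assignment of cost at most $n(\log n)^{1-\gamma}$ on such instances.*

PROOF. Fix an integer $q>3$ with $\log_q3<\gamma$. We reduce from 3SAT.

**I. One error per block.** Håstad's verifier for linear equations [Hås01, Section 5] tests one equation over $\mathbb F_2$. Among its random choices is a noise set, which contains each member of a constant-size set of local assignments independently with probability $1/q$. If the formula is satisfiable, the honest proof fails only when the true local assignment is in the noise set. If it is unsatisfiable, then for suitable constants every proof fails with probability at least $1/3$.

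Generate the noise set by coloring the local assignments uniformly with $q$ colors and then choosing a uniform color. List the equations for all outcomes, with repetitions that make the outcomes equally likely. A *block* consists of the $q$ equations that differ only in the chosen color. The honest proof violates at most one equation in each block.

The possible patterns of violated equations form an affine space $\mathcal A_1=a+\mathcal K\subseteq\mathbb F_2^{M_1}$, where $M_1$ is polynomial in the size of the formula.

**II. Amplification.** We use the product construction of [ABSS97]. Let $\mathcal A_{t+1}$ be the affine space of matrices whose $i$-th row lies in $z_ia+\mathcal K$ for every $i$, for some $z\in\mathcal A_t$. Its blocks are products of blocks. Thus $\mathcal A_t$ has $M=M_1^t$ coordinates, in blocks of size $k=q^t$.

In the satisfiable case, a tensor power of the honest pattern lies in $\mathcal A_t$ and has at most one 1 per block. In the unsatisfiable case, every vector of $\mathcal A_t$ has weight at least $M/3^t$. This follows by induction, since rows with $z_i=1$ lie in $\mathcal A_1$.

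Take the least $t\ge1$ with $k\ge3\log_2M$. Then $t=O(\log\log M_1)$ and $k=O(\log M)$.

**III. The instance.** Introduce bits $z\in\mathbb F_2^M$, and a bit $x_{\beta,y}$ for each block $\beta$ and each $y\in\{0,1\}^k$. Impose the *hard* equations
$$z\in\mathcal A_t,\qquad x_{\beta,y}=\langle y,z|_\beta\rangle.$$
Using partial sums, these become $O(M^2+2^kM/k)=O(2^kM/k)$ equations on at most three bits each.

Represent a bit by the first coordinate of a variable in $\mathbb F_2^2$. An equation on three bits is expressed in $\Gamma_{\rm lin}$ with one extra variable that holds copies of two of them. Repeat every hard constraint $2^kM$ times. Finally, add the constraint $x_{\beta,y}=x_{\beta,y'}$ once for each edge $yy'$ of each cube.

The instance has $n=\Theta(2^kM/k)$ variables. So $\log n=\Theta(k)$, and its size is $M_1^{O(\log\log M_1)}$.

When the hard constraints hold, a cube edge is violated exactly if the coordinate of $z$ in its direction is 1. In the satisfiable case, some assignment therefore violates at most one constraint at each variable. In the unsatisfiable case, every assignment has cost at least
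$$2^{k-1}M/3^t=\Omega\big(nk^{1-\log_q3}\big).$$
For large $n$ this exceeds $n(\log n)^{1-\gamma}$. □
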